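# What a One-Coordinate Test Certifies in Adaptive Accelerated Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive accelerated coordinate descent method (AACDM) of You and Ma samples a coordinate and then backtracks until a descent test holds in that coordinate. We ask what passing this test certifies. For the method run with strong convexity parameter zero, we show that the published $O(1/k^2)$ bound is false. The expected error can grow exponentially even on the event that every test passes. With the step-size rule of the published experiments, the non-monotone version diverges almost surely on a quadratic in two variables. Two natural implementations of the monotone version lose acceleration in the worst case.

We then give a method, with one exact segment search per iteration, for which the test does yield a certificate. The certificate holds for every differentiable convex function with a minimizer and for arbitrary non-monotone trial steps chosen before sampling. For smooth functions and a prescribed budget of step-size increases, it gives an $O(1/k^2)$ rate in terms of local constants after an initial phase. The bound is linear in the budget. For non-uniform sampling it carries a factor of at most $p_{\max}/p_{\min}$.

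**Key words:** *coordinate descent, acceleration, non-monotone backtracking, counterexample, supermartingale*

**Mathematics Subject Classification:** *65K05, 90C25*

## 1 Introduction

A coordinate method is cheap because each iteration inspects one coordinate. For the same reason, a line search inside such a method sees very little of the objective. We study this difficulty for the problem
$$\min_{x\in\mathbb R^n}H(x).\tag{1.1}$$

**Assumption 1.1.**

(a) $H$ is convex and differentiable, and has a minimizer $x^*$.

(b) $|\nabla_iH(x+se_i)-\nabla_iH(x)|\le L_i|s|$ for all $x$, $s$ and $i$, where $L_i>0$.

Write $f=H-H(x^*)$, $S=\sum_i\sqrt{L_i}$ and $R=\|x^0-x^*\|$. The accelerated coordinate descent method (ACDM) of [1, 8] uses the probabilities $p_i=\sqrt{L_i}/S$ and satisfies
$$\mathbb E f(x^k)\le 2S^2R^2/k^2.\tag{1.2}$$
Its analysis uses smoothness only through the case $\lambda=1$ of the test
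$$H\Big(y-\frac{\nabla_iH(y)}{\lambda L_i}e_i\Big)\le H(y)-\frac{(\nabla_iH(y))^2}{2\lambda L_i}.\tag{1.3}$$
Under Assumption 1.1 this case always passes. Locally, a much smaller $\lambda$ may pass too.

With full gradients, non-monotone backtracking is compatible with acceleration [10]. Without acceleration, one may backtrack after sampling a coordinate [6] or a subspace [9]. Adaptive Catalyst [3] accelerates adaptive coordinate descent by an outer loop whose stopping test uses the full gradient. The accelerated methods of [5] use level-dependent coordinate constants with known parameters.

You and Ma [11] propose a more direct scheme, which checks (1.3) only in the sampled coordinate. Their Theorem 3.1 asserts that (1.2) is preserved. However, their weight and extrapolation point depend on the sample, and the expectation that yields their inequality (3.6) treats both as fixed. Sample-dependent steps are a known source of bias in stochastic gradient methods [4]. This raises the question of the present paper: *what does a passed one-coordinate test certify?*

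We give three counterexamples, which show that the conclusion of [11] fails along with its proof. We also show that the test can be made sound. If some coordinate would fail, it is sampled with probability at least $p_{\min}$. After a segment search, the damage that this coordinate can cause while unobserved is also of order $p_{\min}$, however large its curvature is. A fixed discount at each observed failure therefore pays for all the unobserved ones. We know of no earlier valid certificate for non-monotone accelerated steps that needs neither full gradients nor valid smoothness bounds.

Section 2 states the algorithms. Section 3 proves the certificate, Section 4 gives the counterexamples, and Section 5 discusses limitations.

## 2 Adaptive ACDMs

We first recall Algorithms 2.1 and 2.4 of [11] with strong convexity parameter $\sigma=0$. In this case the exponent $t$ has no upper bound.

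**Algorithm 2.1.** AACDM [11]

Input: $\delta>1$, $p_i=\sqrt{L_i}/S$, $x^0=v^0$, $A_0=0$. For $k=0,1,\dots$:

1. Sample $i_k$ from $(p_i)$ and guess an integer $t\ge0$.
2. Find $a>0$ with $a^2S^2\delta^{-t}=A_k+a$. Put $\alpha=a/(A_k+a)$ and $y=(1-\alpha)x^k+\alpha v^k$.
3. If (1.3) fails for $i=i_k$ and $\lambda=\delta^{-t}$, lower $t$ by one and return to step 2.
4. Call the accepted values $t_{k+1},a_{k+1},\alpha_k,y^k$, and let $g_k=\nabla_{i_k}H(y^k)$. Set $A_{k+1}=A_k+a_{k+1}$ and
$$\tilde x^{k+1}=y^k-\frac{\delta^{t_{k+1}}g_k}{L_{i_k}}e_{i_k},\qquad v^{k+1}=v^k-\frac{a_{k+1}g_k}{p_{i_k}}e_{i_k}.$$
5. The *non-monotone version* sets $x^{k+1}=\tilde x^{k+1}$. The *monotone version* does so if $H(\tilde x^{k+1})\le H(x^k)$. Otherwise it uses one of the following:
   - (K) $x^{k+1}=x^k$, as in monotone FISTA [2];
   - (G) $x^{k+1}=x^k-L_{i_k}^{-1}\nabla_{i_k}H(x^k)e_{i_k}$, which is how we read formula (2.2) of [11].

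**Remark 2.2.** The *$q$-rule* starts from any integer $t_0\ge0$. It guesses $t_k+1$ when $q$ divides $k$, and $t_k$ otherwise. The experiments in [11] use $q=5$ and $\delta=2$.

Under any rule, put $u_k=S\sqrt{A_k}$ and $\theta_k=\delta^{t_{k+1}/2}$. Then $\alpha_k=\theta_k/u_{k+1}$ and
$$u_{k+1}^2-u_k^2=\theta_ku_{k+1},\qquad \frac{\theta_k}2\le u_{k+1}-u_k\le\theta_k,\qquad v^{k+1}=v^k-\frac{u_{k+1}\theta_kp_{i_k}g_k}{L_{i_k}}e_{i_k}.\tag{2.1}$$

The next method fixes its weight before sampling and counts the failed tests. Its segment search is borrowed from the full-gradient method of [7].

**Algorithm 2.3.** Certified adaptive ACDM

Input: any positive probabilities $p_i$, a number $\gamma\in(0,1)$, $x^0=v^0$, $A_0=1$, $F_0=0$. For $k=0,1,\dots$:

1. Let $y^k$ minimize $H$ on the segment $[x^k,v^k]$.
2. Choose any $\lambda_k>0$ depending on $i_0,\dots,i_{k-1}$. Set
$$a_{k+1}=\min\Big\{\sqrt{\gamma A_k/(2\lambda_k)},\ \gamma p_{\min}A_k\Big\},\qquad A_{k+1}=A_k+a_{k+1}.$$
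3. Sample $i_k$, put $g_k=\nabla_{i_k}H(y^k)$, and check (1.3) at $(y^k,i_k,\lambda_k)$.
4. If the test passes, set $F_{k+1}=F_k$ and
$$x^{k+1}=y^k-\frac{g_k}{\lambda_kL_{i_k}}e_{i_k},\qquad v^{k+1}=v^k-\frac{a_{k+1}p_{\min}g_k}{L_{i_k}}e_{i_k}.$$
5. If it fails, set $F_{k+1}=F_k+1$ and $v^{k+1}=v^k$. Take any $x^{k+1}$ with $H(x^{k+1})\le H(y^k)$, for instance by backtracking along $e_{i_k}$.

## 3 Convergence Analysis

Define
$$\|z\|_w^2=\sum_i\frac{L_iz_i^2}{p_ip_{\min}},\qquad R_w=\|x^0-x^*\|_w,\qquad \Phi_k=A_kf(x^k)+\tfrac12\|v^k-x^*\|_w^2 .$$

**Theorem 3.1.** *Suppose only Assumption 1.1(a), and let the $L_i$ be arbitrary positive numbers. Then Algorithm 2.3 has the following properties.*

*(i) The sequence $(1-\gamma)^{F_k}\Phi_k$ is a supermartingale.*

*(ii) For $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$f(x^k)\le\frac{f(x^0)+R_w^2/2}{\beta\,(1-\gamma)^{F_k}A_k}\quad\text{for all }k\ge0.\tag{3.1}$$

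*(iii) $\sqrt{A_{k+1}}\ge\sqrt{A_k}+\frac13\min\big\{\sqrt{\gamma/(2\lambda_k)},\ \gamma p_{\min}\sqrt{A_k}\big\}$.*

*Proof.* (i) Condition on $i_0,\dots,i_{k-1}$. Write $y=y^k$, $a=a_{k+1}$, $\lambda=\lambda_k$, $h=\nabla H(y)$, $d=v^k-x^*$ and
$$\Psi=A_{k+1}f(y)+\tfrac12\|d\|_w^2.$$
The segment search gives $f(y)\le f(x^k)$ and $\langle h,v^k-y\rangle\ge0$. By convexity, $\langle h,d\rangle\ge f(y)$.

Let $V$ be the set of coordinates that fail (1.3) at $(y,\lambda)$. If $i_k\in V$, then $\Phi_{k+1}\le\Psi$. If $i_k=i\notin V$, then
$$\Phi_{k+1}\le\Psi-\frac{A_{k+1}h_i^2}{2\lambda L_i}-\frac{ah_id_i}{p_i}+\frac{a^2p_{\min}h_i^2}{2p_iL_i}\le\Psi-\frac{ah_id_i}{p_i}-\frac{A_{k+1}h_i^2}{4\lambda L_i},\tag{3.2}$$
because $\lambda a^2\le\gamma A_{k+1}/2$.

If $V$ is empty, averaging (3.2) gives
$$\mathbb E_{i_k}\Phi_{k+1}\le\Psi-a\langle h,d\rangle\le\Psi-af(y)\le\Phi_k.$$

If $V$ is nonempty, it has probability $\pi\ge p_{\min}$. Maximizing a concave quadratic in $h_i$, we obtain
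$$-ah_id_i-\frac{p_iA_{k+1}h_i^2}{4\lambda L_i}\le\frac{\lambda a^2L_id_i^2}{p_iA_{k+1}}\le\frac{\gamma L_id_i^2}{2p_i}.$$
Summing over $i\notin V$ yields
$$\begin{aligned}\mathbb E_{i_k}\big[(1-\gamma)^{F_{k+1}-F_k}\Phi_{k+1}\big]&\le(1-\gamma\pi)\Psi+\tfrac12\gamma p_{\min}\|d\|_w^2\\&\le(1-\gamma p_{\min})A_{k+1}f(y)+\tfrac12\|d\|_w^2\le\Phi_k.\end{aligned}$$
The last step uses $a\le\gamma p_{\min}A_{k+1}$.

(ii) Apply Ville's maximal inequality to the nonnegative supermartingale in (i).

(iii) Let $b$ denote the minimum in (iii). Then $a_{k+1}=b\sqrt{A_k}$ and $b\le\sqrt{A_k}$. Hence $(\sqrt{A_k}+b/3)^2\le A_{k+1}$. ∎

Both $A_k$ and $F_k$ are observed. Thus (3.1) credits long trial steps wherever they occur. It charges the same factor for each failure, regardless of how badly the test fails.

**Corollary 3.2.** *Suppose Assumption 1.1. Fix $\delta>1$ and integers $T,U\ge0$, and put $K=T+U+2$. Run Algorithm 2.3 with $\gamma=1/K$ and $\lambda_k=\delta^{-t_k}$, where $t_0=T$. Lower the integer $t_k$ by one after each failure and at no other time. Raise it at arbitrary times, by at most $U$ in total.*

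*Let $t_*\le T$ be the largest nonnegative integer such that (1.3) holds with $\lambda_*=\delta^{-t_*}$ for all $i$ and all $y$ with $H(y)\le H(x^0)$. Then*
$$\mathbb Ef(x^k)\le\frac{49K\lambda_*R_w^2}{(k-k_1)^2}\quad\text{for }k>k_1:=\Big\lceil\frac{2K}{p_{\min}}\ln\frac{K}{2p_{\min}^2\lambda_*}\Big\rceil.\tag{3.3}$$

*Proof.* Every $y^k$ lies in the initial sublevel set, so no test fails at exponent $t_*$. Hence $t_k\ge t_*$ and $F_k\le T+U$. It follows that $\lambda_k\le\lambda_*$ and $(1-\gamma)^{F_k}\ge1/e$.

While $A_k\le K/(2p_{\min}^2\lambda_*)$, we have $A_{k+1}=(1+\gamma p_{\min})A_k$. This threshold is reached by iteration $k_1$. After that, Theorem 3.1(iii) gives $A_k\ge(k-k_1)^2/(18K\lambda_*)$.

With $d=x^0-x^*$, convexity and Assumption 1.1(b) give
$$f(x^0)\le\sum_ip_if(x^*+d_ie_i/p_i)\le\sum_i\frac{L_id_i^2}{2p_i}\le\frac{R_w^2}2.$$
So $\Phi_0\le R_w^2$. Now (3.3) follows from Theorem 3.1(i) and $18e<49$. ∎

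For $p_i=\sqrt{L_i}/S$ we have $R_w^2\le(p_{\max}/p_{\min})S^2R^2$. For uniform sampling, $R_w^2=n^2\sum_iL_i(x_i^0-x_i^*)^2$.

## 4 Counterexamples

All functions in this section are piecewise quadratic, satisfy Assumption 1.1, and have minimum value zero.

### 4.1 Exponential growth while every test passes

Consider ACDM on $\mathbb R^4$ with uniform sampling, trial constants $\lambda L_i=1$, and a safety factor $c\in(0,1]$. That is, $A_0=0$, $x^0=v^0$, $y^k$ is formed as in Algorithm 2.1, and
$$16a_{k+1}^2=cA_{k+1},\qquad x^{k+1}=y^k-g_ke_{i_k},\qquad v^{k+1}=v^k-4a_{k+1}g_ke_{i_k}.\tag{4.1}$$

**Theorem 4.1.** *For every $c\in(0,1]$ there are $H$, $x^0$ and $c'>0$ such that iteration (4.1) satisfies*
$$\mathbb E\big[H(x^k)\,\mathbf 1\{\text{the first }k\text{ tests pass}\}\big]\ge c'4^k\quad\text{for all large }k.$$
*Hence the expected error diverges for every method that follows (4.1) until a test fails, whatever it does afterwards.*

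In particular, take $c=1$ and valid constants $L_i=\delta^T$ with $T$ large. The theorem then covers the non-monotone AACDM that starts from the guess $T$ and never increases its step.

*Proof.* Put $d^k=y^k-x^k=\alpha_k(v^k-x^k)$. From (4.1),
$$d^{k+1}=\frac{\alpha_{k+1}}{\alpha_k}\Big[(1-\alpha_k)d^k-\Big(\frac c4-\alpha_k\Big)g_ke_{i_k}\Big],\qquad y^{k+1}=y^k-g_ke_{i_k}+d^{k+1}.\tag{4.2}$$
Since $\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2$, we have $\alpha_k\downarrow0$ and $\alpha_{k+1}/\alpha_k\to1$.

Let $P=\lceil256/c\rceil$. Choose $k_0$ so large that a value $g_k<0$ at any time $k\ge k_0$ contributes at least $c|g_k|/8$ to coordinate $i_k$ of each of $d^{k+1},\dots,d^{k+P}$.

Let $M=4^P$ and $x^0=e_1$. With the indices $1,2,3$ read cyclically, define
$$H(x)=\frac12\sum_{j=1}^3(z_j(x))_+^2,\qquad z_j(x)=Mx_j-2M^2x_{j-1}-x_{j+1}.$$
Coordinate 4 has zero derivative, so its test always passes.

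Consider the following sample path. At time $k_s=k_0+sP$, with $j\equiv s+1\pmod 3$, coordinate $j+1$ is sampled. At all other times coordinate 4 is sampled. Let $(b_1,b_2,b_3)$ be the coordinates $j,j-1,j+1$ of $y^{k_s}$. We prove by induction that all earlier tests pass, all earlier $g_k$ are nonpositive, and
$$b_1\ge M^s,\qquad b_1\ge8Mb_2\ge0,\qquad b_1\ge b_3\ge0.\tag{4.3}$$
For $s=0$ the triple is $(1,0,0)$.

Assume (4.3). Then $z_j(y^{k_s})\ge Mb_1/2$. Both $z_{j-1}$ and $z_{j+1}$ stay negative while coordinate $j+1$ ranges over $[0,Mb_1]$. Hence $g_{k_s}=-z_j$, and the step moves that coordinate to $b_3+z_j\le Mb_1$. The value of $H$ drops from $z_j^2/2$ to zero, so the test passes. By the choice of $k_0$,
$$y^{k_{s+1}}_{j+1}\ge Pcz_j/8\ge16Mb_1.$$

By (4.2), each coordinate of $d^k$ is nonnegative and does not increase between samples of that coordinate. Each of the coordinates $1,2,3$ was last sampled at least $P$ steps before $k_s$, or never. If it remains unsampled, it gains no more in the next $P$ steps than it did in the previous $P$, so it at most doubles. The next triple therefore satisfies $b_1'\ge16Mb_1$, $b_2'\le2b_1$ and $b_3'\le2b_2$. This proves (4.3).

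Now let $k_s<k\le k_{s+1}$. Follow the path before time $k_s$, and sample coordinate 4 from then on. These $k$ samples have probability $4^{-k}$, and all their tests pass. The doubling bound gives
$$z_j(x^k)\ge Mb_1-4M^2b_2-2b_3\ge M^{s+1}/4.$$
Thus $H(x^k)\ge16^{k-k_0}/32$ on this path. ∎

### 4.2 Almost sure divergence on a quadratic

Theorem 4.1 relies on rare paths and a very optimistic first guess. Under the $q$-rule neither is needed.

**Theorem 4.2.** *For every $\delta>1$ and $q\ge1$ there are $p\in(0,1)$ and $c>0$ with the following property. Apply the non-monotone AACDM with the $q$-rule and exact constants $L_i$ to*
$$H(x)=\tfrac12\big(p^2x_1^2+(1-p)^2x_2^2\big),\qquad x^0=(1,0).$$
*Then, almost surely, $H(x^{k+1})\ge e^{ck}$ for all large $k$ with $i_k=2$.*

*Proof.* Here $S=1$ and $p_1=p$. The second coordinate of every iterate is zero, so sampling it accepts any guess and leaves $v$ unchanged.

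Call $k$ a *hit* if $i_k=1$. When $y_1\ne0$, the test at a hit reads $(1-\delta^t)^2\le1-\delta^t$. It forces $t=0$, and then $x_1^{k+1}=0$. At the first hit $y_1=1$, so (2.1) gives $v_1^{k+1}=1-pu_{k+1}$.

Let $k'<k$ be consecutive hits, and suppose $v_1^k\neq0$. For $k'<j\le k$,
$$A_{j+1}y_1^j=(A_{j+1}-A_{k'+1})v_1^k.\tag{4.4}$$
All trial values of $y_1$ are likewise positive multiples of $v_1^k$. By (2.1),
$$v_1^{k+1}=(1-pZ)v_1^k,\qquad Z=\frac{u_{k+1}^2-u_{k'+1}^2}{u_{k+1}}=\sum_{j=k'+1}^k\frac{\theta_ju_{j+1}}{u_{k+1}}.$$
Put $G=k-k'$ and $\Sigma=\sum_{j=k'+1}^k\theta_j$. The $q$-rule and (2.1) give
$$\Sigma\ge\delta^{(G/q-1)/2},\qquad Z\ge\Sigma/2,\qquad0\le\Sigma-Z\le\Sigma^2/u_{k+1}.\tag{4.5}$$

The number $\Sigma$ depends only on $G$ and on $k'$ modulo $q$. By (4.5), it has $O(\log X)$ possible values below $X$. The possible values of $Z$ and $u_k$, computed with $t$ reset to zero at each hit, form a countable set independent of $p$. We may therefore choose $1/p$ outside this set, at distance at least one from every possible $\Sigma$, and so large that
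$$\mu:=\ln\frac{p^2}8+\frac{\ln\delta}2\Big(\frac1{pq}-1\Big)>0.$$
By induction over the hits, $v_1$ never vanishes.

Since $u_k\ge k/2$, eventually $u_{k+1}\ge32/p^2$. From then on, (4.5) gives $|1-pZ|\ge p/2$ if $\Sigma\le4/p$, and $|1-pZ|\ge p\Sigma/4$ otherwise. In both cases $|1-pZ|\ge p^2\Sigma/8$.

The gaps $G$ are independent geometric variables with mean $1/p$. The strong law of large numbers yields $\liminf_k k^{-1}\ln|v_1^k|\ge p\mu$ almost surely.

The longest gap up to time $k$ is almost surely $O(\log k)$, so $u_k$ grows at most polynomially. For $i_k=2$ after the first hit, (4.4) gives $|x_1^{k+1}|\ge|v_1^k|/u_{k+1}$. The claim follows with $c=p\mu$. ∎

### 4.3 The monotone version

In both examples above, the iterates reach a minimizer and then leave it. The monotone safeguard prevents this, but it can fail in another way: it can reject every accelerated step for a very long time.

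**Theorem 4.3.** *For every $\delta>1$ and $q\ge1$ there is $C$ with the following property. For each of (K) and (G), and every large $N$, there is an instance on $\mathbb R^3$ on which the monotone AACDM with the $q$-rule satisfies*
$$\mathbb EH(x^N)\ge\frac{S^2R^2}{(\ln N)^C}\ \text{ with (K)},\qquad \mathbb EH(x^N)\ge\frac{S^2R^2}{N(\ln N)^C}\ \text{ with (G)}.$$

The idea is that backtracking sends two coordinates to different extrapolation points. Each sees a derivative that sustains an uphill momentum.

*Proof.* **Step 1: the instance.** Put $\omega=\sqrt\delta$ and $p=(1-1/\delta)/2$. Fix $r\in(0,1/10)$ with $\omega(1-r)>1$, which implies $1+r<\omega$. Fix $\tau\in(\omega,\omega^2(1-r))$ and $B=16q\omega/(pr)$.

Let $\eta=(\ln N)^{-3}$. Let $\varepsilon=\eta^2$ for (K), and $\varepsilon=\eta/N$ for (G). Asymptotic notation refers to $N\to\infty$. Put $I_1=[-1,1]$, $I_2=[0,\tau]$ and
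$$z_1(x)=2x_2-x_1-\tfrac12,\qquad z_2(x)=2x_1-x_2-\omega.$$
Define
$$H(x)=\frac12\sum_{i=1}^2\operatorname{dist}(x_i,I_i)^2+\frac\eta2\big[(z_1)_+^2+B(z_2)_+^2\big]+\frac\varepsilon2\Big(x_1+\frac12\Big)^2.$$
The constants $L_1=L_2=L:=1+(5+4B)\eta$ and $L_3=L/(\delta p)^2$ are valid. They give the probabilities $(p,p,1/\delta)$.

Take $x^0=(-1-1/p,-1/p,0)$ and $x^*=(-1/2,0,0)$. Then $S^2R^2=O(1)$. The third coordinate stays zero and always passes its test, so we omit it from vectors.

We use the following fact repeatedly.

(∗) *If $i\in\{1,2\}$ and $D=\operatorname{dist}(y_i,I_i)$ satisfies $1+\|y\|=O(D)$, then the test fails for every $t\ge1$.*

Indeed, $|\nabla_iH(y)|=(1+O(\eta))D$, so the test demands a decrease of at least $(\delta-O(\eta))D^2/2$. The terms of $H$ that depend on coordinate $i$ are nonnegative, and at $y$ they total only $(1+O(\eta))D^2/2$.

For $k\ge1$ put $m^k=v^k/u_k$. A trial point has the form
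$$y=(1-\alpha)x^k+sm^k,\qquad s=\alpha u_k.$$
Here $s$ increases with $t$, and $s=\omega^t+O(1/u_k)$ for $t\le2$. By (2.1),
$$m^{k+1}=\frac{u_k}{u_{k+1}}m^k-\frac{p\,\omega^{t_{k+1}}g_k}{L}e_{i_k}.\tag{4.6}$$

**Step 2: the first samples.** Sample coordinate 3 for $k_0=O(\ln(1/\eta))$ iterations, so that $u_{k_0}\ge\eta^{-5}$. The points $x$ and $v$ do not move. Then sample coordinates 1 and 2, in this order.

By (∗), both use $t=0$. The first step is accepted and gives $x=(-1,-1/p)+O(\eta)$ and $m=(1,0)+O(\eta)$. The second is taken from $y=(0,-1/p)+O(\eta)$. It is also accepted, and gives
$$x=O(\eta),\qquad m=(1,1)+O(\eta).$$
This initial path has probability at least $\eta^{O(1)}$.

**Step 3: typical later samples.** Let $\ell_k$ be the length of the run of samples of coordinate 3 ending at time $k$. Split the later iterations into windows of length $qW$, where $W=\lceil\eta^{-1/2}\rceil$. We require two events.

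(a) $\omega^{1+\ell_k}\le\eta^2\big(\eta^{-5}+(k-k_0)/2\big)$ for all $k\ge k_0+2$.

(b) In each window starting before $N$, each of the coordinates 1 and 2 is sampled at no fewer than $pW/2$ multiples of $q$.

Since $\mathbb P(\omega^{\ell_k}>z)\le z^{-2}$, a union bound shows that (a) fails with probability $O(\eta)$. By Chernoff's bound, (b) fails with probability at most $2Ne^{-pW/8}=o(1)$. Assume from now on that both hold.

**Step 4: a trap.** We show by induction that, up to time $N$,
$$x^k=O(\eta),\qquad|m_1^k-1|\le2\eta^{1/4},\qquad1-r\le m_2^k\le1+2\eta^{1/4}.\tag{4.7}$$
While (4.7) holds, every trial point has $z_1(y)\ge3/10-o(1)$. The three coordinates behave as follows.

- If $i_k=1$, every $t\ge1$ gives $y_1\ge\omega-o(1)$ and fails by (∗). At $t=0$ we have $z_2(y)<0$, so
$$g_k=(y_1-1)_+-\eta z_1(y)+O(\eta^2).\tag{4.8}$$
- If $i_k=2$, every $t\ge2$ gives $y_2\ge\omega^2(1-r)-o(1)$ and fails by (∗). For $t\le1$, the value $y_2$ lies inside $I_2$, away from its ends, and
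$$g_k=\eta\big(2z_1(y)-B(z_2(y))_+\big),\qquad z_1(y)\le\omega.\tag{4.9}$$
The step and the curvature along it are $O(\eta)$, so the test passes. In particular, $t=1$ is accepted whenever $q$ divides $k$.
- If $i_k=3$, then $g_k=0$ and $t_{k+1}\le1+\ell_k$.

By (a) and (2.1), the factor $u_k/u_{k+1}$ in (4.6) therefore lies in $[1-\eta^2,1]$.

*Upper bounds on $m$.* By (4.8), $m_1$ can increase only when $m_1\le1+O(\eta)$, and then only by $O(\eta)$. By (4.9), $m_2$ can increase only when $z_2(y)>0$. This requires $m_2\le2m_1-1+O(\eta)$, and the increase is again $O(\eta)$. Thus both coordinates remain at most $1+O(\eta)$. Consequently $g_k=O(\eta)$, and $m$ changes by $O(\sqrt\eta)$ within a window.

*Lower bound on $m_1$.* Suppose a window starts with $m_1\le1-\eta^{1/4}$. Then $y_1<1$ in (4.8) throughout the window, and each sample of coordinate 1 adds at least $p\eta/5$ to $m_1$. By (b), this outweighs the total loss $O(W\eta^2)$ from the first term of (4.6). Hence $m_1\ge1-\eta^{1/4}-O(\sqrt\eta)$ at all times.

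*Lower bound on $m_2$.* Suppose a window starts with $m_2\le1-r/2$. Then $z_2(y)\ge r/2$ at $t=1$ throughout the window. By (b) and (4.9), the net change in $m_2$ is at least
$$\frac{p\omega\eta}L\Big(\frac{pW}2\cdot\frac{Br}2-2\omega qW\Big)-O(W\eta^2)=\frac{2pq\omega^2W\eta}L-O(W\eta^2)>0.$$
Hence $m_2\ge1-r/2-O(\sqrt\eta)$ at all times.

*The point $x$.* Since $\tilde x^{k+1}=y^k+O(\eta)$, we have $H(\tilde x^{k+1})\ge\eta/32$. On the other hand $H(x^k)=O(\eta^2)$, so every accelerated point is rejected. With (K), $x$ does not move. With (G), $|x_2|$ does not increase, and $x_1$ moves by at most $N\varepsilon=\eta$ in total. This proves (4.7).

We conclude that $H(x^N)\ge\varepsilon/10$ with probability at least $\eta^{O(1)}$. Both bounds follow. ∎

## 5 Discussions

Passing the sampled test does not by itself justify an accelerated step. Theorem 4.1 shows that no reaction to failed tests can repair this for the non-monotone iteration. Theorem 4.3 shows that the monotone safeguards (K) and (G) do not rescue the rule of [11]. With a segment search and a weight fixed before sampling, the same test gives the certificate (3.1).

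The counterexamples concern the method run with $\sigma=0$. They are worst-case constructions and do not contradict the timings reported in [11]. Each uses a coordinate whose derivative vanishes along the run, and the instance in Theorem 4.3 depends on the horizon.

Algorithm 2.3 uses one partial derivative per iteration, but our iteration counts exclude the function values spent on its segment search. We do not know whether that search can be replaced by a bounded number of comparisons. We also do not know whether the factors $K$ and $p_{\max}/p_{\min}$ are necessary.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan, Even faster accelerated coordinate descent using non-uniform sampling, in: *Proc. Int. Conf. Mach. Learn.*, 2016, pp. 1110–1119.

[2] A. Beck and M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, *IEEE Trans. Image Process.* 18 (2009), 2419–2434.

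[3] A. Ivanova, D. Pasechnyuk, D. Grishchenko, E. Shulgin, A. Gasnikov and V. Matyukhin, Adaptive Catalyst for smooth convex optimization, arXiv:1911.11271.

[4] X. Li and F. Orabona, On the convergence of stochastic gradient descent with adaptive stepsizes, in: *Proc. AISTATS*, 2019.

[5] A. Lobanov, A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness, arXiv:2608.04884.

[6] Y. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.* 22 (2012), 341–362.

[7] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, Primal-dual accelerated gradient methods with small-dimensional relaxation oracle, *Optim. Methods Softw.* 36 (2021), 773–810.

[8] Y. Nesterov and S. U. Stich, Efficiency of the accelerated coordinate descent method on structured optimization problems, *SIAM J. Optim.* 27 (2017), 110–123.

[9] G. Omiya, P.-L. Poirion and A. Takeda, Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness, arXiv:2612.46709.

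[10] K. Scheinberg, D. Goldfarb and X. Bai, Fast first-order methods for composite convex optimization with backtracking, *Found. Comput. Math.* 14 (2014), 389–417.

[11] Y. You and J. Ma, An adaptive accelerated coordinate descent method with non-uniform sampling, *Pac. J. Optim.* 21 (2025), 327–338.
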